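# What Resilient Averaging Is Worth: Tight Rates for Byzantine Learning with Arbitrary Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient averaging summarizes a robust aggregation rule by one number, its resilience coefficient $\lambda$. With $m$ honest workers, the RESAM method of Farhadkhani et al. (2022) reaches squared gradient norm $\epsilon$ in $O(\lambda^2m/\epsilon^2)$ steps with any such rule. We show that the best factor that can replace $\lambda^2m$ in a dimension-free guarantee is, up to absolute constants,

$$\Psi(\lambda)=\lambda^2+\lambda\,\min\Big\{\frac1{(1-\lambda)_+},\ \log m\Big\}.$$

The lower bound holds for every randomized protocol in which the server sees only the aggregate, whatever the workers send. Thus the optimal guarantee deteriorates with the number of workers exactly when $\lambda\ge1$, and then only logarithmically. The same proof shows that the known rate for $(f,\kappa)$-robust rules is optimal among all such protocols, which was previously known for linear messages.

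## 1 Introduction

Byzantine-resilient learning is usually analyzed in two parts. One first shows that an aggregation rule satisfies a robustness criterion, and then proves convergence for every rule that satisfies it.

Farhadkhani et al. (2022) do this for *resilient averaging*, which bounds the aggregation error by $\lambda$ times the diameter of the honest inputs. Suppose that $f$ of $n$ workers are Byzantine, and write $m=n-f$. For an $L$-smooth loss with initial gap $\Delta$ and gradient variance $\sigma^2$, the leading term of their step count is

$$\lambda^2m\cdot\frac{L\Delta\sigma^2}{\epsilon^2}.$$

The factor $m$ is costly. When $f=n/10$, even a rule with order-optimal $\lambda$ gets a guarantee about $n$ times worse than that of one honest worker learning alone. Later work avoided this factor by changing the criterion (Allouah et al., 2023). We ask how much the original criterion can deliver.

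### 1.1 Our Contributions

We determine the optimal factor for all $\lambda$ and $m$.

| Range | $\lambda\le\frac12$ | $\frac12<\lambda<1$ | $1\le\lambda\le\log m$ | $\lambda>\log m$ |
|---|---|---|---|---|
| RESAM guarantee | $\lambda^2m$ | $m$ | $\lambda^2m$ | $\lambda^2m$ |
| **Optimal factor** | $\lambda$ | $\min\{\frac1{1-\lambda},\log m\}$ | $\lambda\log m$ | $\lambda^2$ |

*Table 1. The factor multiplying $L\Delta\sigma^2/\epsilon^2$ as $\epsilon\to0$, up to absolute constants.*

**Lower bound.** No protocol beats $\Psi(\lambda)$. Workers may clip, quantize, vote, use their identities and share randomness.

**Matching protocols.** We attain $\Psi(\lambda)$ with every resilient averaging rule. The protocols are simple and efficient for $\lambda\le1/4$ and for constant $\lambda\ge1$. Elsewhere they have a large lower-order term and serve only to prove tightness.

**Technical significance.** Nonlinear messages might let honest workers agree more closely than their gradients do, which would leave the attacker less room. We limit this effect for all encodings and at all scales at once (Proposition 2).

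### 1.2 Closely Related Work

**Upper bounds.** Centered clipping (Karimireddy et al., 2021) and nearest neighbor mixing (Allouah et al., 2023) give the factor $f/n$ away from their breakdown points. More generally, $(f,\kappa)$-robust rules give the factor $\kappa$. These results rely on more than the value of $\lambda$. We know of no earlier improvement on $\lambda^2m$ for the whole class of resilient averaging rules.

**Lower bounds.** The closest work is that of Shi et al. (2025). Like us, they take the worst rule in a class and let the server use only its output. They prove that the factor $\kappa$ is necessary when messages are prescribed linear combinations of gradients and iterates stay in the span of past aggregates. For resilient averaging, this gives at most $\lambda^2+1/m$, under the same restrictions. We remove both restrictions and find the remaining terms of $\Psi$. Ruan et al. (2026) prove tight error floors for two specific algorithms under a worst-case $(f,\kappa)$-robust rule.

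### 1.3 Paper Outline

Section 2 states the problem and Section 3 presents the main tools. Section 4 contains the theorems, and Section 5 discusses related techniques and limitations. Appendices A and B prove the lower bound. Appendix C proves the upper bound.

## 2 Problem Statement

Throughout, $2\le f<n/2$, so $m\ge3$. The set $\mathcal H$ consists of $m$ honest workers. The letters $c$ and $C$ denote positive absolute constants, and all maps are measurable.

### 2.1 Protocols

A *protocol* uses an aggregation rule $F:(\mathbb R^d)^n\to\mathbb R^d$ for $T$ steps. In step $t$:

1. The server broadcasts a point $\theta_t$ and any side information.
2. Each honest worker $i$ draws one stochastic gradient of the loss $Q$ at $\theta_t$ and sends a vector $y_i\in\mathbb R^d$.
3. The server observes only $F(y_1,\dots,y_n)$.

The server finally outputs a point $\widehat\theta$. Each action may be any function of the party's identity, its past observations, and private or shared coins. Byzantine workers know the problem and all random draws made so far, and they send arbitrary vectors.

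### 2.2 Classical Assumptions

**Assumption 1.** The gradient $\nabla Q$ is $L$-Lipschitz, and $Q(0)-\min Q\le\Delta$.

**Assumption 2.** Stochastic gradients at $\theta$ are independent draws from a law, depending only on $\theta$, with $\mathbb Eg=\nabla Q(\theta)$ and $\mathbb E\|g-\nabla Q(\theta)\|^2\le\sigma^2$.

Protocols know all numerical parameters.

### 2.3 Byzantine Resilience

**Definition 1.** A protocol is *$(f,\epsilon)$-resilient* with $F$ if $\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\epsilon$ for every problem satisfying Assumptions 1 and 2 and every behavior of up to $f$ Byzantine workers.

For $S\subseteq[n]$, let $\bar y_S$ be the mean of $(y_i)_{i\in S}$, and put

$$D_S=\max_{i,j\in S}\|y_i-y_j\|,\qquad V_S=\frac1{|S|}\sum_{i\in S}\|y_i-\bar y_S\|^2.$$

**Definition 2.** A rule $F$ is *$(f,\lambda)$-resilient averaging* if $\|F(y)-\bar y_S\|\le\lambda D_S$ for all inputs and all $S$ of size $m$. It is *$(f,\kappa)$-robust* if instead $\|F(y)-\bar y_S\|^2\le\kappa V_S$.

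Necessarily $\lambda\ge f/m$, and minimum diameter averaging (MDA) attains $\lambda=2f/m$ (Farhadkhani et al., 2022). Necessarily $\kappa\ge f/(n-2f)$ (Allouah et al., 2023).

We omit the subscript when $S=\mathcal H$. For every honest $i$,

$$\|y_i-\bar y\|^2+V=\frac1m\sum_{j\in\mathcal H}\|y_i-y_j\|^2\le D^2\le2mV.\tag{1}$$

## 3 Disagreement and Information

### 3.1 Steerable Rules

Call a vector *admissible* if, used as the output of $F$, it satisfies the relevant inequality of Definition 2 for $S=\mathcal H$. One fixed rule lets the attacker choose freely among these vectors.

**Proposition 1.** *Let $d\ge f$. If a class of Definition 2 is nonempty, it contains a rule with which the last $f$ workers can force any admissible output.*

### 3.2 Codebooks

The attacker wants an admissible output that reveals almost nothing about the gradient. It will choose one from a list drawn independently of the gradient.

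**Proposition 2.** *Let $J,h\ge1$. Let $z_l=\zeta+\xi_l$, where $\zeta,\xi_1,\xi_2,\dots$ are i.i.d. centered isotropic Gaussian vectors. For $j\in[J]$, let $Y_j\in\mathbb R^d$ be a function of $(z_l)_{l\in A_j}$, where*

$$\bigcap_jA_j=\emptyset,\qquad\Big|\bigcup_jA_j\Big|\le h.$$

*Put $\bar Y=\frac1J\sum_jY_j$ and $U=\frac1J\sum_j\|Y_j-\bar Y\|^2$. Let $\mathcal C$ contain the entries of $M$ fresh independent copies of $(Y_1,\dots,Y_J)$. For every $\eta>0$ there is $M=M(J,h,\eta)$ such that*

$$\Pr\big[\operatorname{dist}(\bar Y,\mathcal C)^2>128\,J(h+1)\,U\big]\le\eta.$$

The size of the codebook $\mathcal C$ depends on neither the dimensions nor the functions. The accuracy is relative to the realized disagreement $U$, and no moment assumption is made on the messages.

### 3.3 Skeleton of an Optimal Protocol

> **Algorithm 1.** Start at $\theta=0$ and repeat $\lceil4L\Delta/\epsilon\rceil$ times:
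>
> 1. Broadcast $\theta$ for $B$ steps, so that each worker collects $B$ gradients.
> 2. Use further steps to compute an estimate $\widehat g$ of $\nabla Q(\theta)$ through $F$.
> 3. Set $\theta\leftarrow\theta-\widehat g/L$.
>
> Output the starting point of a uniformly random iteration.

In the simplest form of step 2, workers send local median-of-means estimates. For $\lambda\le1/4$ they then send clipped corrections. Appendix C covers all cases.

## 4 Tight Convergence Bounds

### 4.1 Formal Statements

In the definition of $\Psi$, we read $1/0$ as $\infty$.

**Theorem 1 (Lower bound).** *Let $\epsilon\le c\min\{L\Delta,\sigma^2\}$, and let $d$ be sufficiently large in terms of the other parameters.*

*(a) If an $(f,\lambda)$-resilient averaging rule exists, there is one with which every $(f,\epsilon)$-resilient protocol needs*

$$T\ge c\,\Psi(\lambda)\,\frac{L\Delta\sigma^2}{\epsilon^2}.$$

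*(b) The same holds for $(f,\kappa)$-robust rules, with $\kappa$ in place of $\Psi(\lambda)$.*

The protocol may know the rule and be designed for it.

*Idea of the proof.* The loss contains about $L\Delta/\epsilon$ secret directions, which must be found in order. A worker receives a noisy clue about the current direction once in about $\sigma^2/\epsilon$ steps. The attacker can conceal that direction in four situations:

1. Few workers have a clue. This gives the term $\lambda$.
2. Workers have few clues each, and different ones. This gives $\lambda^2$.
3. In addition, some worker has none. This gives the transition at $\lambda=1$.
4. Every clue has been missed by someone. This gives $\lambda\log m$.

The last three use Proposition 2.

**Theorem 2 (Upper bound).** *For every $d$, $\lambda\ge f/m$ and $\epsilon>0$, there is a protocol that is $(f,\epsilon)$-resilient with every $(f,\lambda)$-resilient averaging rule and uses*

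$$T\le C\Big\lceil\frac{L\Delta}\epsilon\Big\rceil\Big(\Psi(\lambda)\frac{\sigma^2}\epsilon+W\Big)$$

*steps, where $W$ depends only on $n$, $f$ and $\lambda$. One can take $W=\log m$ if $\lambda\le1/4$. One can also take $W=\log m$ for any $\lambda$, if $\Psi(\lambda)$ is replaced by $(1+\lambda^2)\log m$.*

Solving both bounds for $\epsilon$ gives the following.

**Corollary 1.** *Fix $n$, $f$ and a coefficient $\lambda$ attainable in every dimension, such as any $\lambda\ge2f/m$. For all large $T$, the best error that can be guaranteed in every dimension and with every $(f,\lambda)$-resilient averaging rule is*

$$\epsilon=\Theta\Big(\sqrt{\Psi(\lambda)L\Delta\sigma^2/T}\Big).$$

### 4.2 Analysis & Discussion

**When more workers hurt.** Farhadkhani et al. note that their guarantees for median-based rules worsen with $n$. For fixed $\lambda<1$, all such growth can be removed. For $\lambda\ge1$, no analysis based on $\lambda$ alone can remove it, but it can be reduced from linear to logarithmic.

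**Consequences for MDA.** For $f\le n/9$, the efficient protocols reduce the factor from $f^2/n$ to $f/n$ without changing the rule. They give $O(\log n)$ for every $f<n/2$.

**Diameter versus variance.** When $n=2f+1$, every $(f,\kappa)$-robust rule has $\kappa\ge f$. By Theorem 1(b), any guarantee based on that criterion alone has a factor $\Omega(n)$. Resilient averaging gives $O(\log n)$. At the breakdown point, the older criterion is therefore exponentially stronger than its successor.

## 5 Additional Related Work & Discussion

**Lower-bound techniques.** Our loss adapts the random chains of Carmon et al. (2020) and the rarely revealed gradients of Arjevani et al. (2023). Hypercontractivity and Brascamp–Lieb inequalities have been used to limit exact agreement on random bits (Bogdanov & Mossel, 2011; Liu et al., 2016). Proposition 2 carries that idea to approximate agreement at an unknown scale. Exact agreement between independent estimators is studied as replicability (Hopkins et al., 2024).

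**Upper-bound techniques.** The efficient protocols combine two known tools: median-of-means (Nemirovski & Yudin, 1983) and centered clipping, here performed by the workers. Lemma 3 adapts the tournaments of Birgé (2006). Lemma 4 uses weights in the style of Maronna (1976) and is related to the dimension-free centerpoints of Adiprasito et al. (2020).

**Limitations.** Theorem 1 concerns the worst rule in a class and a server that sees only its output. A particular rule, or a server that inspects individual messages, may do better. The dimension it requires is very large. Our optimal protocols for $\lambda>1/4$ have $W$ at least exponential in $n$, except for constant $\lambda\ge1$. We do not determine the best $W$, or the exact rate of unmodified RESAM.

## References

- Adiprasito, Bárány, Mustafa, Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.
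- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot, Stephan. Fixing by mixing. *AISTATS*, 2023.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- Birgé. Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- Bogdanov, Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.
- Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Farhadkhani, Guerraoui, Gupta, Pinot, Stephan. Byzantine machine learning made easy by resilient averaging of momentums. *ICML*, 2022.
- Hopkins, Impagliazzo, Kane, Liu, Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
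- Karimireddy, He, Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- Liu, Courtade, Cuff, Verdú. Smoothing Brascamp–Lieb inequalities and strong converses for common randomness generation. *ISIT*, 2016.
- Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Ruan, Wang, Liu. Byzantine-robust distributed SGD: a unified analysis and tight error bounds. arXiv:2604.10179, 2026.
- Shi, Peng, Yuan, Wang, Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

## A Skeleton of the Proof for Theorem 1

### A.1 The Hard Problem

Split $\theta$ into $K$ blocks $\theta^{(k)}$ of dimension $b=\lfloor d/K\rfloor$, ignoring leftover coordinates. For each block, draw $\zeta_k,\xi_{k,1},\dots,\xi_{k,H}$ independently from $\mathcal N(0,\frac3{2b}I_b)$. Define the *clues* and their mean by

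$$z_{k,l}=\zeta_k+\xi_{k,l},\qquad u_k=\frac1H\sum_{l=1}^Hz_{k,l}.$$

The clues are *regular* if all $\|z_{k,l}\|\le2$ and all $\|u_k\|\ge1$. For fixed $K$ and $H$, this has probability tending to $1$ as $d\to\infty$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\rho(v)=v/\sqrt{1+\|v\|^2}$, $x_0=1$ and $x_k(\theta)=\langle u_k,\rho(\theta^{(k)})\rangle$. The loss is

$$Q_0(\theta)=\sum_{k=1}^K\Big[\tfrac12\big(\|\theta^{(k)}\|-1\big)_+^2-\Gamma(x_{k-1})(2+x_k)\Big].$$

To define stochastic gradients, let

$$k=1+\max\{j\ge0:x_j(\theta)>1/4\}.\tag{2}$$

If $k=K+1$, workers receive the exact gradient. Otherwise $\Gamma(x_j)=\Gamma'(x_j)=0$ for all $j\ge k$. The resulting formula for $\nabla Q_0(\theta)$ involves only $u_1,\dots,u_k$ and is affine in $u_k$.

In each step, each worker draws an independent *label* $l$. It equals $0$ with probability $1-p$ and is otherwise uniform on $[H]$. The worker receives the gradient formula with $u_k$ replaced by $z_{k,l}/p$, where $z_{k,0}=0$.

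**Lemma 1.** *There are absolute constants $\ell,c_0,C_1>0$ such that, for regular clues:*

1. *$Q_0$ is $\ell$-smooth and $Q_0(0)-\min Q_0\le4K$.*
2. *The stochastic gradients are unbiased, with variance at most $C_1/p$.*
3. *If $x_K(\theta)<1/2$, then $\|\nabla Q_0(\theta)\|\ge c_0$.*

### A.2 Hiding One Block

Let $A_i$ be the set of nonzero labels that worker $i$ has drawn since a given starting step. Write $\Phi=\Psi(\lambda)$ for part (a) of the theorem and $\Phi=\kappa$ for part (b).

**Lemma 2.** *Let $p\le1/2$. There are an integer $H$, a number $\psi\ge c\Phi$ and a "hiding condition" on $(A_i)_{i\in\mathcal H}$, all independent of $d$, with two properties.*

1. *With probability at least $1/2$, the condition holds throughout the first $\lfloor\psi/p\rfloor$ steps.*
2. *For each $\eta>0$ there is $M(\eta)$, independent of $d$, such that the following holds. Fix sets satisfying the condition, and let each honest message be a fixed function $y_i=\phi_i((z_l)_{l\in A_i})$ of the clues of one block. From the sets and functions alone, one can sample a list of $M(\eta)$ vectors that contains an admissible vector with probability at least $1-\eta$.*

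## B Proof of Formal Statements

### B.1 Proof of Proposition 1

Let $F_0$ belong to the class, and put $\pi(x)=x\sin\|x\|$. Every vector has preimages under $\pi$ of arbitrarily large norm. Define $F(y)=\pi(y_n)$ if this output satisfies the defining inequality for every $S$, and $F(y)=F_0(y)$ otherwise. Then $F$ belongs to the class.

To force an admissible $z$, the last $f$ workers send mutually orthogonal vectors of a common large norm $r$, with $\pi(y_n)=z$. A set $S\ne\mathcal H$ contains $j\in[1,f]$ of these vectors and at least one honest vector. Hence

$$\|z-\bar y_S\|=\frac{\sqrt j}m\,r+O(1),\qquad D_S\ge r-O(1),\qquad\sqrt{V_S}=\frac{\sqrt{j(m-1)}}m\,r+O(1).$$

Since $f\ge2$, we have $\sqrt j/m<f/m\le\lambda$ for the first class, and $1/(m-1)<f/(m-f)\le\kappa$ for the second. So all the inequalities hold for large $r$, and $F(y)=z$. ∎

### B.2 Proof of Proposition 2

We use the geometric Brascamp–Lieb inequality (see Barthe, 1998) in Gaussian form. If $g$ is a standard Gaussian vector, the $P_j$ are orthogonal projections, $c_j>0$ and $\sum_jc_jP_j\preceq I$, then nonnegative functions $\chi_j$ satisfy

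$$\mathbb E\prod_j\chi_j(P_jg)^{c_j}\le\prod_j\big(\mathbb E\chi_j(P_jg)\big)^{c_j}.$$

The usual statement assumes $\sum_jc_jP_j=I$. Adding rank-one projections with $\chi=1$ gives the version above.

**Step 1: a product inequality.** By padding and scaling, assume that there are exactly $h$ clues and that each coordinate of $(z_1,\dots,z_h)$ has covariance $\Sigma=I+\mathbf 1\mathbf 1^\top$. Let $P_j$ project onto the span of $\{\Sigma^{1/2}e_l:l\in A_j\}$. Since $I\preceq\Sigma\preceq(h+1)I$, every $v=\Sigma^{1/2}a$ satisfies

$$\sum_j\|(I-P_j)v\|^2\ge\sum_j\sum_{l\notin A_j}a_l^2\ge\|a\|^2\ge\frac{\|v\|^2}{h+1}.$$

Thus $\sum_jP_j\preceq J(1-\vartheta)I$, where $\vartheta=1/(J(h+1))\le1/2$. Tensoring with the identity handles all coordinates together.

Write $\|G\|_q=(\mathbb EG^q)^{1/q}$ and $t=\vartheta/(1-\vartheta)\in[\vartheta,1]$. For nonnegative functions $G_j$ of $Y_j$, we obtain

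$$\mathbb E\prod_jG_j^{1/J}\le\prod_j\|G_j\|_{1-\vartheta}^{1/J}\le\prod_j\big(\|G_j\|_1^{1-t}\,\|G_j\|_{1/2}^{t}\big)^{1/J}.\tag{3}$$

The second inequality is Hölder's, since $1/(1-\vartheta)=(1-t)+2t$.

**Step 2: one scale.** Fix $\delta\in(0,1)$, and let $\nu$ be the average of the laws of the $Y_j$. Let $r(y)$ be the smallest radius of a closed ball around $y$ with $\nu$-mass at least $\delta$. The function $r$ is $1$-Lipschitz.

For $R>0$, put $E_R=\{y:R\le r(y)<5R\}$ and $p_j=\Pr[Y_j\in E_R]$. Let $\varphi$ be the density of $\mathcal N(0,\omega^2I_d)$, where $8\omega^2\log(1/\delta)=R^2$. For $w\in\mathbb R^d$, set

$$G_j^w=\mathbf 1\{Y_j\in E_R\}\,\varphi(w-Y_j).$$

Completing the square gives

$$\int\prod_j(G_j^w)^{1/J}\,dw=\mathbf 1\{\text{all }Y_j\in E_R\}\,\delta^{4U/R^2}.$$

We also have $\int\|G_j^w\|_1\,dw=p_j$. If $Y_j'$ is an independent copy of $Y_j$, then

$$\int\|G_j^w\|_{1/2}\,dw=\mathbb E\Big[\mathbf 1\{Y_j,Y_j'\in E_R\}\,\delta^{\|Y_j-Y_j'\|^2/R^2}\Big]\le p_j(J+1)\delta.$$

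The last bound holds because $\Pr[\|Y_j'-y\|<R]\le J\delta$ for each $y\in E_R$.

Integrate (3) over $w$ and apply Hölder's inequality to the right side. Since $\prod_jp_j^{1/J}\le\nu(E_R)$, the result is at most $(J+1)\delta^\vartheta\nu(E_R)$. Therefore

$$\Pr\big[\text{all }Y_j\in E_R\text{ and }U\le\vartheta R^2/8\big]\le(J+1)\,\delta^{\vartheta/2}\,\nu(E_R).\tag{4}$$

**Step 3: all scales.** Suppose that $r(\bar Y)^2>128U/\vartheta$. Choose $R\in2^{\mathbb Z}$ with $2R\le r(\bar Y)<4R$. Then $U<\vartheta R^2/8$ and $\|Y_j-\bar Y\|^2\le JU<R^2$, so the event in (4) occurs.

Each point lies in at most three of these sets $E_R$. Summing (4) gives

$$\Pr\big[r(\bar Y)^2>128U/\vartheta\big]\le3(J+1)\delta^{\vartheta/2}.$$

Given $\bar Y$, each fresh tuple has an entry within $r(\bar Y)$ of $\bar Y$ with probability at least $\delta$. The total failure probability is thus at most $3(J+1)\delta^{\vartheta/2}+(1-\delta)^M$. Choose $\delta$, and then $M$, to make it at most $\eta$. ∎

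### B.3 Proof of Lemma 1

The first two derivatives of $\rho$ and $\Gamma$ are bounded by absolute constants, and $|x_k|\le2$. The penalty is half the squared distance to a ball, so it is $1$-smooth. Each block occurs in at most two summands, which proves smoothness. Also $Q_0(0)\le0$ and $Q_0\ge-4K$, and the penalty ensures that the minimum is attained.

The vector $z_{k,l}/p$ has mean $u_k$ and second moment at most $4/p$. It enters the gradient through the linear map $u\mapsto-\nabla_\theta[\Gamma(x_{k-1})\langle u,\rho(\theta^{(k)})\rangle]$, whose norm is at most $C$. This proves part 2.

For part 3, let $j$ be the first index with $x_j<1/2$, and write $v=\theta^{(j)}$ and $u=u_j$. Since $\Gamma(x_{j-1})=1$, block $j$ of the gradient is

$$(\|v\|-1)_+\frac v{\|v\|}-a\,\rho'(v)u.$$

Here $a=1+\Gamma'(x_j)(2+x_{j+1})\in[1,C]$, with $a=1$ if $j=K$.

The matrix $\rho'(v)$ is positive definite, has norm at most $1$, and preserves the line through $v$. So the displayed vector can vanish only if $\|v\|>1$ and $u$ is a positive multiple of $v$. That would give $x_j>1/\sqrt2$.

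The norm of the displayed vector is continuous in $(a,u,v)$ and tends to infinity with $\|v\|$. By rotation, we may take $u$ and $v$ in a fixed plane. Compactness now gives an absolute positive lower bound on the set where $1\le\|u\|\le2$ and $\langle u,\rho(v)\rangle\le1/2$. ∎

### B.4 Proof of Lemma 2

Each condition below remains true when the sets $A_i$ shrink, so it suffices to check it after $\lfloor\psi/p\rfloor$ steps. At that time the sets are independent and satisfy

$$\mathbb E|A_i|\le\psi,\qquad\Pr[A_i=\emptyset]\ge e^{-2\psi},\qquad\Pr[l\in A_i]\le\frac\psi H,\qquad\Pr[l\notin A_i]\ge e^{-2\psi/H}.$$

Call worker $i$ *informed* if $A_i\ne\emptyset$. The message of an uninformed worker can be computed without the clues.

**Condition I: few workers are informed.** Let $\alpha=\min\{\lambda,1/2\}$ in part (a) and $\alpha=\min\{\kappa,1\}/2$ in part (b). Take $H=1$ and $\psi=\alpha/2$. Require that the fraction $q$ of informed workers be at most $\alpha$. Markov's inequality gives property 1.

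The list consists of the mean uninformed message. If $q=0$, this is $\bar y$. Otherwise it differs from $\bar y$ by $qv$, where $v$ is the difference between the two group means. We have $\|v\|\le D$ and $q(1-q)\|v\|^2\le V$. Hence $\|qv\|\le\alpha D$ and $\|qv\|^2\le2\alpha V$, so the vector is admissible.

**Condition II: pairs hold few clues.** Given an integer $N\ge1$, take $H=N^2$ and $\psi=N/32$. Fix $\lfloor m/2\rfloor$ disjoint pairs of honest workers. Call a pair *clean* if $A_i\cap A_j=\emptyset$ and $|A_i\cup A_j|\le N$. Require that at least half of the pairs be clean.

A pair fails to be clean with probability at most $\psi^2/H+2\psi/N\le1/8$. So the condition fails with probability at most $1/4$.

Apply Proposition 2 to each clean pair, with $J=2$, $h=N$ and failure probability $\eta/m$, and merge the codebooks. There are at least $m/6$ clean pairs, so one of them satisfies

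$$U+\|\bar Y-\bar y\|^2=\tfrac12\big(\|y_i-\bar y\|^2+\|y_j-\bar y\|^2\big)\le3V.$$

By the triangle and Cauchy–Schwarz inequalities, with probability at least $1-\eta$ the list contains a vector $z$ with

$$\|z-\bar y\|^2\le\big(256(N+1)+1\big)\,3V\le1600\,NV.\tag{5}$$

Since $V\le D^2$, this vector is admissible for $N=\lfloor\lambda^2/1600\rfloor$ in part (a). It is admissible for $N=\lfloor\kappa/1600\rfloor$ in part (b).

**Condition III: one worker is also uninformed.** Suppose that $\lambda\ge1/2$. Put $\Lambda=\min\{1/(1-\lambda)_+,\log m\}$, and suppose that $N=\lfloor\Lambda/12800\rfloor\ge1$. Require Condition II with this $N$, and also that some worker be uninformed.

Since $\psi\le\frac14\log m$, the new requirement fails with probability at most $(1-m^{-1/2})^m\le e^{-\sqrt m}\le1/4$.

Add one uninformed message to the list. If $V\ge(1-\lambda^2)D^2$, that message is admissible by (1). Otherwise $\lambda<1$, and the vector in (5) is admissible because

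$$1600\,NV\le\frac{1-\lambda^2}{8(1-\lambda)}D^2\le\frac{D^2}4\le\lambda^2D^2.$$

**Condition IV: every clue is missed.** Suppose that $17\le\lambda\le\log m$. Take $H=\lfloor\lambda/17\rfloor$ and $\psi=\frac H4\log m$. Require that each label in $[H]$ be absent from some $A_i$. This fails with probability at most $He^{-\sqrt m}\le1/2$.

For each label, choose a worker that missed it, allowing repetitions. Apply Proposition 2 to their messages with $J=h=H$. Here $U\le D^2$ and $\|\bar Y-\bar y\|\le D$. So, with probability at least $1-\eta$, some codeword lies within

$$\big(\sqrt{128H(H+1)}+1\big)D\le17HD\le\lambda D$$

of $\bar y$.

**Choice of condition.** In part (a):

- If $\lambda<1/2$, use I.
- If $1/2\le\lambda\le40$, use I when $\Lambda<12800$, and III otherwise.
- If $\lambda>40$, use IV when $\lambda\le\log m$, and II otherwise.

In part (b), use I when $\kappa<1600$, and II otherwise. In every case $\psi\ge c\Phi$. Lists are padded to a common length by repetition. ∎

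### B.5 Proof of Theorem 1

Use the rule of Proposition 1, and take $H$ and $\psi$ from Lemma 2.

**Scaling.** Put

$$a=\frac{2\sqrt\epsilon}{c_0},\qquad K=\Big\lfloor\frac{L\Delta}{4\ell a^2}\Big\rfloor,\qquad p=\frac{C_1a^2}{\sigma^2},\qquad Q(\theta)=\frac{\ell a^2}L\,Q_0\Big(\frac{L\theta}{\ell a}\Big).$$

The assumption on $\epsilon$ gives $K\ge16$ and $p\le1/2$. By Lemma 1, regular clues yield a problem satisfying Assumptions 1 and 2, with gradients multiplied by $a$. From now on, we use the coordinates of $Q_0$.

Consider a protocol with $T\le K\psi/(4p)$, and write $\theta_{T+1}=\widehat\theta$. We will find regular clues and an attack for which $x_K(\widehat\theta)\le1/4$ with probability at least $1/2$. This gives $\mathbb E\|\nabla Q(\widehat\theta)\|^2\ge2\epsilon$. The theorem then follows, because $K\psi/(4p)\ge c\Phi L\Delta\sigma^2/\epsilon^2$.

**Stages.** Extend the labels to infinitely many steps, and divide time into stages. The sets $A_i$ are emptied at the start of each stage. The last step of a stage is the first one at which the hiding condition fails.

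Stage lengths depend only on the labels and are i.i.d. Each exceeds $\psi/p$ with probability at least $1/2$. By Hoeffding's inequality, at least $K/4$ of the first $K$ stages are that long, except with probability $e^{-K/8}<0.14$.

Let $k(t)$ be the stage containing step $t$. We have shown that $k(T+1)\le K$ with probability at least $0.86$. Fix such labels, and fix all coins of the protocol. The clues remain independent Gaussian blocks.

**A tree of simulated executions.** Define recursively

$$\eta_t=\frac1{10\,T\prod_{s<t}M_s},\qquad M_t=M(\eta_t).$$

These numbers do not depend on $d$.

A node at depth $t-1$ is a simulated execution of $t-1$ steps, and it determines $\theta_t$. At this node, compute the stochastic gradients with the maximum in (2) restricted to $j<k(t)$. Compute the honest messages from these gradients according to the protocol. The children of the node are as follows.

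- If the hiding condition holds at step $t$, sample the list of Lemma 2 for block $k(t)$, using fresh coins and $\eta=\eta_t$. Each entry is the output of $F$ in one child.
- If the condition fails, there is one child, in which the output is $\bar y$.

We claim that along each path, the first $t-1$ outputs depend only on the sampling coins and the clues of blocks before $k(t)$. The same is then true of $\theta_1,\dots,\theta_t$.

Assume the claim at step $t$, and condition on those coins and clues. Worker $i$'s message is now a fixed function of $(z_{k(t),l})_{l\in A_i}$. So Lemma 2 applies, and its list uses no clue of block $k(t)$ or later. If the condition fails, $\bar y$ may use block $k(t)$, but then $k(t+1)=k(t)+1$. This proves the claim by induction.

**Union bounds.** The probability that some list in the tree lacks an admissible vector is at most $\sum_t\eta_t\prod_{s<t}M_s=1/10$.

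At each node and for each $j\ge k(t)$, the vector $u_j$ is independent of $\theta_t$. Chebyshev's inequality gives $\Pr[x_j(\theta_t)>1/4]\le48/b$. The number of nodes is bounded independently of $d$. Hence, for large $d$, with probability at least $0.9$ the clues are regular and

$$x_j(\theta_t)\le1/4\quad\text{at every node, for all }j\ge k(t).\tag{6}$$

**The attack.** At each step, the Byzantine workers generate the children of the current node and force the first admissible output among them. If there is none, they force $\bar y$. This uses only labels and coins that have already been drawn.

Under (6), the simulated gradients equal the real ones. On the good events, the real execution therefore follows a path of the tree, and (6) gives $x_K(\widehat\theta)\le1/4$.

All the good events, including regularity, hold together with probability at least $0.86\cdot0.8>1/2$. By averaging, some fixed regular clues give success probability at least $1/2$. ∎

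## C Protocols for Every Coefficient (Proof of Theorem 2)

By smoothness, an iteration of Algorithm 1 changes $Q$ by at most $(\|\widehat g-\mu\|^2-\|\mu\|^2)/(2L)$, where $\mu=\nabla Q(\theta)$. Summing shows that the algorithm is $(f,\epsilon)$-resilient if $\mathbb E\|\widehat g-\mu\|^2\le\epsilon/2$ in each iteration.

Put $s^2=\sigma^2/B$. It suffices to achieve $\mathbb E\|\widehat g-\mu\|^2\le C\Psi(\lambda)s^2$ with $O(W)$ extra steps. We round $B$ up so that the groups below have equal sizes, and absorb this cost in $W$.

Let $X_i$ be the mean of worker $i$'s $B$ gradients. Expressions such as $F((y_i)_i)$ specify only the honest inputs.

### C.1 A First Estimate

Each worker splits its gradients into $k=9+\lceil\log m\rceil$ groups. It chooses as $c_i$ the group mean that minimizes the radius needed to cover a strict majority of the group means. If a strict majority lie within $r$ of $\mu$, then $\|c_i-\mu\|\le3r$.

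Chebyshev's inequality and a union bound over subsets of groups give, for $t\ge1$,

$$\Pr\big[\|c_i-\mu\|>6t\sqrt k\,s\big]\le2^k(4t^2)^{-k/2}=t^{-k}.$$

Put $r_*=\max_{i\in\mathcal H}\|c_i-\mu\|$ and $v_0=F((c_i)_i)$. Then $\Pr[r_*>6et\sqrt k\,s]\le t^{-9}$, so

$$(\mathbb Er_*^8)^{1/8}\le Cs\sqrt{\log m},\qquad\|v_0-\mu\|\le(1+2\lambda)r_*.\tag{7}$$

Taking $\widehat g=v_0$ proves the last assertion of the theorem.

### C.2 The Case $\lambda\le1/4$

Let $\operatorname{clip}_\tau$ be the projection onto the ball of radius $\tau$ around the origin. With $\tau=100s$, perform $J=\lceil\log m\rceil$ updates

$$v_{j+1}=v_j+F\big((\operatorname{clip}_\tau(X_i-v_j))_i\big).\tag{8}$$

Write $e_j=\|v_j-\mu\|$. We always have $e_J\le e_0+2\tau J$.

By the Chebyshev and Hoeffding inequalities, with probability at least $1-e^{-cm}$, at most $m/10$ honest $X_i$ are farther than $10s$ from $\mu$. On that event, the mean honest message is within $0.3\tau$ of $\operatorname{clip}_\tau(\mu-v_j)$. Aggregation adds at most $2\lambda\tau\le0.5\tau$. Thus $e_{j+1}\le(e_j-\tau)_++0.8\tau$, and

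$$e_J\le\max\{80s,\ e_0-20sJ\}\le80s+\frac{e_0^2}{80sJ}.$$

Here we used $(x-y)_+\le x^2/(4y)$. Combining this with (7), and using Cauchy–Schwarz on the exceptional event, gives $\mathbb Ee_J^4\le Cs^4$.

Obtain $\widehat g$ by one more update (8), now with $\tau=s/\sqrt\lambda$. Put $b_i=(\|X_i-\mu\|-\tau/2)_+$. Clipping moves message $i$ by at most $b_i+e_J^2/(2\tau)$. Therefore

$$\|\widehat g-\mu\|\le\|\bar X-\mu\|+\frac1m\sum_{i\in\mathcal H}b_i+\frac{e_J^2}{2\tau}+2\lambda\tau.$$

The $b_i$ are independent, with $\mathbb Eb_i\le s^2/(2\tau)$ and $\mathbb Eb_i^2\le s^2$. Hence

$$\mathbb E\|\widehat g-\mu\|^2\le C(1/m+\lambda)s^2\le C\Psi(\lambda)s^2.$$

### C.3 Selecting from a List

The remaining protocols generate many candidates and select one.

**Lemma 3.** *Let each honest worker hold a point $o_i$, and let the server hold a finite list $\mathcal L$. Let $q\ge0$ be an integer with $q=0$ or $2q/m+\lambda<1$. In at most $4^n|\mathcal L|^2$ steps, the server can select $\widehat a\in\mathcal L$ with the following property. Whenever all but $q$ honest $o_i$ lie within $r$ of a point $o$,*

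$$\|\widehat a-o\|\le3\operatorname{dist}(o,\mathcal L)+2r.$$

*Proof.* A contestant is a pair $(a,S)$ with $a\in\mathcal L$, $S\subseteq[n]$ and $|S|\le q$. Fix a unit vector $u$. Every two contestants $(a,S)$ and $(a',S')$ play one match, as follows. Workers in $S\cup S'$ send $0$. The others send $u$ if $o_i$ is closer to $a$ than to $a'$, and $-u$ otherwise. The first contestant wins exactly when the output has positive inner product with $u$.

The score of a contestant is the largest distance from its point to the point of a contestant that beat it, or $0$ if none did. The server selects a contestant of minimum score.

Let $a^*\in\mathcal L$ be closest to $o$, at distance $e$, and let $S^*$ consist of the exceptional honest workers. Suppose that $(a^*,S^*)$ plays an opponent at distance more than $2(e+r)$. Then all nonzero honest messages favor $a^*$. The honest mean has length at least $1-2q/m$. The honest diameter is at most $1$, and it is $0$ if $q=0$. So $(a^*,S^*)$ wins, and its score is at most $2(e+r)$.

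If the selected contestant is different, one of the two beat the other. Both have score at most $2(e+r)$, so $\|\widehat a-a^*\|\le2(e+r)$. ∎

### C.4 The Factor $1/(1-\lambda)$ for $\lambda<1$

Put $\eta=1-\lambda$, and let $V$ be the empirical variance of the honest $X_i$. Then $\mathbb EV\le s^2$.

The server builds a tree of candidates. Its root is $F((X_i)_i)$, whose squared distance to $\bar X$ is at most $2mV$ by (1). The children of a point $v$ are

$$v+F\big((w_i(X_i-v))_i\big),$$

where each $w_i$ ranges over a grid of $[0,2]$ that contains $0$ and has mesh at most $\eta/20$.

**Claim.** *There is an absolute constant $C_2\ge1$ such that, if $\|v-\bar X\|^2>C_2V/\eta$, some child is within $(1-\eta/2)\|v-\bar X\|$ of $\bar X$.*

To prove this, normalize so that $v=0$ and $\|\bar X\|=1$. Put $\xi_i=X_i-\bar X$. Consider the messages $y_i=X_i/\|X_i\|$ if $\|\xi_i\|\le1/2$, and $y_i=0$ otherwise. Their weights lie in $[0,2]$. The nonzero messages are unit vectors within $30^\circ$ of $\bar X$, so all the messages together have diameter at most $1$.

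Let $P$ be the projection onto $\bar X^\perp$. Then

$$\|y_i-\bar X-P\xi_i\|\le C\|\xi_i\|^2.$$

For $\|\xi_i\|\le1/2$ this is Taylor's theorem. Otherwise it follows from $1+\|\xi_i\|\le6\|\xi_i\|^2$. Since the $\xi_i$ sum to zero, $\|\bar y-\bar X\|\le CV\le\eta/4$ when $C_2$ is large.

Rounding the weights moves each message by at most $3\eta/40$. This adds at most $(1+2\lambda)\cdot3\eta/40\le\eta/4$ to the error bound. The child's error is therefore at most $\lambda+\eta/2=1-\eta/2$, which proves the claim.

A tree of depth $\lceil\log(2m)/\eta\rceil$ thus contains a point at squared distance at most $C_2V/\eta$ from $\bar X$. Apply Lemma 3 to all its nodes, with $o_i=X_i$, $o=\bar X$, $q=\lfloor\eta m/3\rfloor$ and $r^2=3V/\eta$. This gives $\|\widehat g-\bar X\|^2\le CV/\eta$, and so

$$\mathbb E\|\widehat g-\mu\|^2\le\frac{Cs^2}{1-\lambda}.\tag{9}$$

### C.5 The Factor $\lambda^2+\lambda\log m$ for $\lambda>1/4$

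We show that the convex hulls of the workers' samples nearly share a point.

**Lemma 4.** *Let $\mathbb EZ=0$, $\mathbb E\|Z\|^2\le1$ and $k\ge1$. There is a deterministic point $z^\circ$ with $\|z^\circ\|\le2$ such that, for $x\ge1$ and $N\ge Ck(k+x)$, independent copies of $Z$ satisfy*

$$\Pr\big[\operatorname{dist}(z^\circ,\operatorname{conv}\{Z_1,\dots,Z_N\})>1/k\big]\le3e^{-x}.$$

*Proof.* Put $\tilde Z=(1,Z)$. For $A\succ0$, let $w_A=\min\{1,\,2\sqrt k/\|A^{-1/2}\tilde Z\|\}$. The map

$$A\mapsto I/k+\mathbb E[w_A^2\tilde Z\tilde Z^\top]$$

is continuous and preserves the compact convex set $\{A:I/k\preceq A\preceq I/k+\mathbb E\tilde Z\tilde Z^\top\}$. Let $A$ be a fixed point, which exists by Brouwer's theorem. Write $w=w_A$ and $G=wA^{-1/2}\tilde Z$. Then

$$\|G\|^2\le4k,\qquad\mathbb EGG^\top\preceq I,\qquad\mathbb E\|G\|^2\le2k.$$

Since $\|G\|^2=4k$ whenever $w<1$, we get $\mathbb Ew\ge1/2$. Define $z^\circ=\mathbb E[wZ]/\mathbb Ew$, which has norm at most $2$.

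Let $\widehat{\mathbb E}$ denote the sample average. We use Talagrand's inequality (Bousquet, 2002) in the following form. For a separable class of functions with $|g|\le b$ and $\mathbb Eg^2\le v$, the supremum $S=\sup_g|\widehat{\mathbb E}g-\mathbb Eg|$ satisfies

$$S\le2\,\mathbb ES+C\big(\sqrt{vx/N}+bx/N\big)$$

with probability at least $1-e^{-x}$. We apply it to two classes indexed by unit vectors $a$.

- For $g=\langle a,G\rangle$, we have $\mathbb ES\le\sqrt{2k/N}$, $v=1$ and $b=2\sqrt k$.
- For $g=\langle a,G\rangle^2$, the Frobenius norm gives $\mathbb ES\le4k/\sqrt N$, and $v=b=4k$.

Together with Hoeffding's inequality for $w$, this shows that with probability at least $1-3e^{-x}$,

$$\widehat{\mathbb E}w\ge\frac14,\qquad\|\widehat{\mathbb E}G-\mathbb EG\|\le\frac1{16\sqrt k},\qquad\|\widehat{\mathbb E}GG^\top-\mathbb EGG^\top\|\le\frac14.$$

On this event, suppose that the distance in the lemma is $t>0$. Choose a unit vector $u$ such that $h(Z)=\langle u,Z-z^\circ\rangle$ is at least $t$ on the sample. Write $h(Z)=\langle a,\tilde Z\rangle$, where $\|a\|^2\le5$, and put $\beta=\|A^{1/2}a\|$.

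The variable $wh=\langle A^{1/2}a,G\rangle$ has mean zero. Hence

$$\frac t4\le\widehat{\mathbb E}[wh]\le\frac\beta{16\sqrt k}.$$

On the sample, $0\le wh\le2\sqrt k\,\beta$, so $\widehat{\mathbb E}(wh)^2\le\beta^2/8$. The fixed-point equation now gives

$$\beta^2=\frac{\|a\|^2}k+\mathbb E(wh)^2\le\frac5k+\frac{\beta^2}8+\frac{\beta^2}4.$$

Thus $\beta^2\le8/k$, and $t\le1/k$. ∎

**The protocol.** Take $k=\lceil\lambda\rceil$, $x=4k+\log(3m)$ and $N=\lceil Ck(k+x)\rceil$. Each worker splits its gradients into $N$ groups. The group means have variance at most $s_1^2=Ns^2$.

Apply Lemma 4 to the centered and rescaled group means. It gives a point $\mu^\circ$ within $2s_1$ of $\mu$. Except with probability $e^{-4k}$, every honest worker has a convex combination of its group means within $s_1/k$ of $\mu^\circ$.

Fix a finite $\ell_1$-net of the probability simplex in $\mathbb R^N$, of radius $\gamma=1/(k\sqrt{mN})$. The server tries every assignment of net points to workers, and each worker sends the assigned combination of its group means. Let $\mathcal L$ consist of all the outputs, together with $v_0$.

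Let $r_1$ be the largest distance from an honest group mean to $\mu$. Then $\mathbb Er_1^2\le mNs_1^2$. Outside the exceptional event, some output is within

$$2s_1+(1+2\lambda)(s_1/k+\gamma r_1)$$

of $\mu$, and this quantity has second moment at most $Cs_1^2$. On the exceptional event we use $v_0$. By (7) and Cauchy–Schwarz, its contribution to the second moment is at most $Ce^{-2k}k^2s^2\log m\le Cs_1^2$. Hence $\mathbb E\operatorname{dist}(\mu,\mathcal L)^2\le Cs_1^2$.

Apply Lemma 3 with $o_i=c_i$, $o=\mu$, $q=0$ and $r=r_*$. Using (7) again,

$$\mathbb E\|\widehat g-\mu\|^2\le CNs^2\le C(\lambda^2+\lambda\log m)s^2.\tag{10}$$

For $1/4<\lambda<1$, use the protocol with the smaller of the bounds (9) and (10). For $\lambda\ge1$, use (10). In both cases the error is at most $C\Psi(\lambda)s^2$, and the number of extra steps depends only on $n$, $f$ and $\lambda$. Together with C.2, this proves Theorem 2. ∎
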